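# Simultaneous Inference for Profile Causal Effects via Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Profile causal effects compare the probabilities that two potential outcomes assign to the same metric ball. The main theorem of Song and Zhang gives a uniform linearization and a Gaussian approximation for doubly robust estimates of these effects on a growing grid, and leads to simultaneous bands and a global test. Their proof imports four results: a high-dimensional central limit theorem, a Gaussian comparison inequality, an anti-concentration theorem, and Bernstein's inequality. We give a short, self-contained proof that replaces all four by one interpolation of one convex function. No smoothed indicator is interpolated, no derivative beyond the second appears, and the only Gaussian tool is integration by parts. For $N$ candidate cells and $n$ observations, the proof needs only $\log^5N=o(n)$ in place of $\log^7(Nn)=o(n)$.

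## 1 Introduction

When the outcome of a study is a network, a distribution, or a covariance matrix, its average may be undefined or uninformative. Song and Zhang [1] describe the effect of a treatment on such an outcome through the *profile causal effect*
$$
\Delta(g)=\Pr\{d(\omega,Y(1))\le r\}-\Pr\{d(\omega,Y(0))\le r\},\qquad g=(\omega,r).
$$
At one anchor $\omega$ and radius $r$, this is an average treatment effect for a binary outcome. Their main result, Theorem 5.1 with Corollary 5.2, concerns many anchors and radii at once.

The difficulty lies in the law of the largest estimation error. The usual approach approximates the indicator of $\{\max_k|x_k|\le t\}$ by a smooth function and bounds its third or higher derivatives. A separate theorem then shows that a Gaussian maximum puts little mass near $t$.

We work with the convex function $\max(|x_1|,\dots,|x_p|,t)$ instead. Its expectation determines the law of the maximum by differentiation in $t$. It is itself a maximum of $2p+1$ affine functions, so log-sum-exp smooths it directly. The Hessian of the smoothed function is a multiple of a covariance matrix, and two consequences drive the proof. Replacing one observation changes this Hessian by a *factor* close to one. Integration by parts bounds its expected trace by an expected Gaussian maximum.

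The paper contributes the following.

(i) **One calculation for four tools.** Proposition 3.2 supplies the Gaussian approximation, the bootstrap comparison, anti-concentration, and the maximal inequality used for cross-fitting.

(ii) **A complete proof.** All conclusions of Theorem 5.1 and Corollary 5.2 of [1] follow from that proposition. We assume no lemma of [1], no limit theorem, and no exponential tail bound.

(iii) **A weaker growth condition.** The seventh power of the logarithm becomes a fifth power. The other assumptions are unchanged.

## 2 Related Work

**Doubly robust simultaneous inference.** The estimand, the procedure, and the theorem are due to Song and Zhang [1]. Their proof combines seven lemmas with Bernstein's inequality, Theorem 2.2 and Lemma 3.1 of [2], and Theorem 3 of [3]. We keep two standard devices that they also use: splitting a cross-fitted remainder into a product bias and a centered average [4], and bracketing a bootstrap quantile between Gaussian quantiles [2].

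**Gaussian approximation of maxima.** The closest arguments are the Slepian–Stein proofs of Chernozhukov, Chetverikov, and Kato [2, 5]. From [2] we take the combination of interpolation, removal of one summand, and stability of softmax weights. Those proofs estimate third derivatives of a cutoff composed with log-sum-exp, and need a separate anti-concentration theorem to compare distribution functions. This includes the short version in [2, Appendix I], which also loses further logarithms through the third moment of a Gaussian maximum. The logistic interpolation behind [6, Theorem 2(ii)] uses a fourth-order remainder.

For sums of independent vectors, the fifth-power condition is due to Koike [7], and much longer arguments now reach the optimal third power [6, 8]. Our contribution is the route: interpolating a convex function makes the error a small multiple of the second-order term, which integration by parts already controls.

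**Convexity and log-sum-exp.** Proposition 3.2(a) and its proof are a case of Chatterjee's error bound in the Sudakov–Fernique inequality [9]. Sharma [10] uses Gibbs measures and Stein's method to compare expected suprema with their Gaussian counterparts. Multiplicative stability of Hessians is familiar from self-concordant analysis [11], and He and Cheng [8, Lemma 4.1] obtain a related curvature comparison from a variational identity. The distance in Definition 3.1 is the actuarial stop-loss distance [12], applied to norms.

**Anti-concentration.** Bounds in terms of the expected maximum go back to [3]. Chernozhukov and Koike [13, Theorem 1] prove a more general form of the Lipschitz bound in Proposition 3.2(c), also by log-sum-exp and integration by parts. Here it follows from an identity already needed for the interpolation. The weight $w_0$ in our proof is the logistic smoother of [6, equation (12)].

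## 3 Preliminaries

For $x\in\mathbb R^p$ write $\|x\|=\max_k|x_k|$, and let $\|\Sigma\|_{\max}$ be the largest absolute entry of a matrix $\Sigma$. Covariance matrices may be singular.

**Definition 3.1 (Stop-loss distance).** For integrable random vectors $S$ and $G$, set
$$
D(S,G)=\sup_{t\in\mathbb R}\bigl|\mathbb E(\|S\|\vee t)-\mathbb E(\|G\|\vee t)\bigr|.
$$

**Proposition 3.2 (Comparison of maxima).** *Let $G\sim N(0,\Sigma)$ in $\mathbb R^p$, and let $\ell=\log(2p+1)$.*

*(a) If $S\sim N(0,\Sigma')$, then $D(S,G)\le2\sqrt{\ell\,\|\Sigma'-\Sigma\|_{\max}}$. In particular, $\mathbb E\|G\|\le2\sqrt{\ell\,\|\Sigma\|_{\max}}$.*

*(b) Let $S=m^{-1/2}\sum_{i=1}^mU_i$, where the $U_i$ are i.i.d. and centered, with covariance $\Sigma$ and $\|U_i\|\le B$ for some $B>0$. If $m\ge\ell$, then*
$$
D(S,G)\le8B(\ell^3/m)^{1/4}.
$$

*(c) If $\Sigma$ has unit diagonal, then $F(t)=\Pr(\|G\|\le t)$ is $2\sqrt\ell$-Lipschitz, and every integrable $S$ satisfies*
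$$
\sup_t|\Pr(\|S\|\le t)-F(t)|\le3\bigl\{\sqrt\ell\,D(S,G)\bigr\}^{1/2}.
$$

The proof is in Appendix A.1. Taking $t=0$ in Definition 3.1 shows that the sum in (b) obeys the maximal inequality
$$
\mathbb E\|S\|\le2\sqrt{\ell\,\|\Sigma\|_{\max}}+8B(\ell^3/m)^{1/4}.\tag{1}
$$

## 4 Causal Framework and Identification

**Setup.** The observations $O_i=(X_i,A_i,Y_i)$, $i\le n$, are i.i.d. with law $P$. Here $X$ is a covariate vector and $A\in\{0,1\}$ is the treatment. The outcome $Y$ and the potential outcomes $Y(0),Y(1)$ are Borel random elements of a separable metric space $(\Omega,d)$. For $g=(\omega,r)$ put
$$
Z(g)=\mathbf 1\{d(\omega,Y)\le r\},\qquad m_a(g;x)=\mathbb E\{Z(g)\mid A=a,X=x\}.
$$
Let $\pi(x)=\Pr(A=1\mid X=x)$, $\pi_1=\pi$, and $\pi_0=1-\pi$.

**The score.** For nuisance functions $\bar\eta=(\bar\pi,\bar m_0,\bar m_1)$, the doubly robust score is $\phi=\phi_1-\phi_0$, where
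$$
\phi_a(O;g,\bar\eta)=\bar m_a(g;X)+\frac{\mathbf 1\{A=a\}}{\bar\pi_a(X)}\{Z(g)-\bar m_a(g;X)\}.
$$
Conditioning on $X$ gives
$$
\mathbb E\{\phi_a(O;g,\bar\eta)\mid X\}=m_a+\frac{(\bar m_a-m_a)(\bar\pi_a-\pi_a)}{\bar\pi_a}.\tag{2}
$$
Under (A1) below, $m_a(g;X)=\Pr\{d(\omega,Y(a))\le r\mid X\}$. Hence, at the true nuisance $\eta_0$, the score $\psi(O;g)=\phi(O;g,\eta_0)-\Delta(g)$ is bounded and centered. Denote its variance by $\sigma^2(g)$.

## 5 Estimation and Inference

**Procedure.** Inference takes place on a grid $\mathcal G_n^{\rm inf}$ contained in a finite candidate grid $\mathcal G_n^{\rm cand}$. Put $N=|\mathcal G_n^{\rm cand}|$ and $L=\log(N\vee2)$. From now on vectors are indexed by $\mathcal G_n^{\rm inf}$, and their products and ratios are coordinatewise.

Split the sample into folds $\mathcal I_1,\dots,\mathcal I_J$ of sizes $n_j$, and fit $\hat\eta^{(-j)}$ without fold $j$. For $i\in\mathcal I_j$ let $\hat\phi_i(g)=\phi(O_i;g,\hat\eta^{(-j)})$. Define
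$$
\hat\Delta=\frac1n\sum_i\hat\phi_i,\qquad
\hat\sigma^2=\frac1n\sum_i(\hat\phi_i-\hat\Delta)^2,\qquad
G^\star=\frac1{\sqrt n}\sum_i\xi_i\,\frac{\hat\phi_i-\hat\Delta}{\hat\sigma},
$$
where the $\xi_i$ are i.i.d. standard normal and independent of everything else. Let $\hat c$ be the $(1-\alpha)$-quantile of $\|G^\star\|$ over the multipliers, for a fixed $\alpha\in(0,1)$. Let $\Gamma$ be the correlation matrix of $\psi$ on the realized grid, and $\hat\Gamma$ the empirical correlation matrix of the $\hat\phi_i$. If some $\hat\sigma(g)$ vanishes, the procedure reports trivial intervals and does not reject.

**Regularity.**

- **(A1)** *Identification.* $Y=Y(A)$, $Y(a)\perp A\mid X$ for both $a$, and $\epsilon\le\pi(X)\le1-\epsilon$ for a fixed $\epsilon>0$.
- **(A2)** *Exogenous design.* Both grids have enumerations measurable with respect to a sigma-field $\mathcal F=\mathcal F_n^{\rm aux}$ independent of the sample.
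- **(A3)** *Cross-fitting.* The partition is chosen independently of the observations, $J$ is fixed, and $n_j\ge c_Jn$ for a constant $c_J>0$. Fitted regressions lie in $[0,1]$. Fitted propensities lie in $[\epsilon',1-\epsilon']$ for a fixed $\epsilon'\in(0,\epsilon)$. The errors
$$
r_m=\max_{j,a}\max_{g\in\mathcal G_n^{\rm cand}}\|\hat m_a^{(-j)}(g;\cdot)-m_a(g;\cdot)\|_{P,2},\qquad r_\pi=\max_j\|\hat\pi^{(-j)}-\pi\|_{P,2}
$$
satisfy $(r_m+r_\pi)L=o_P(1)$ and $\sqrt{nL}\,r_mr_\pi=o_P(1)$.
- **(A4)** *Grid size and variances.* $L^5/n\to0$ (in probability, if $N$ is random). On an event $\mathcal A_n\in\mathcal F$ with $\Pr(\mathcal A_n)\to1$, the grid $\mathcal G_n^{\rm inf}$ is nonempty and $\sigma(g)\ge c_\sigma>0$ throughout it.
- **(A5)** *Correlations.* On $\mathcal A_n$, $L^2\|\hat\Gamma-\Gamma\|_{\max}=o_P(1)$.

These are the assumptions of [1], except that its condition $\log^7(Nn)=o(n)$ is weakened in (A4). As in [1], the conclusions are asserted on $\mathcal A_n$. Let $G\sim N(0,\Gamma)$ given $\mathcal F$, and put $F(t)=\Pr(\|G\|\le t\mid\mathcal F)$.

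**Theorem 5.1 (Finite-grid inference).** *Under (A1)–(A4),*
$$
\Bigl\|\sqrt n(\hat\Delta-\Delta)-n^{-1/2}\sum_{i=1}^n\psi(O_i)\Bigr\|=o_P(L^{-1/2}),
$$
*and $T^\circ=\sqrt n\,\|(\hat\Delta-\Delta)/\sigma\|$ satisfies*
$$
\sup_{t\in\mathbb R}\bigl|\Pr(T^\circ\le t\mid\mathcal F)-F(t)\bigr|\to_P0.
$$

**Corollary 5.2 (Bands and global test).** *Under (A1)–(A5),*
$$
\Pr\Bigl\{|\hat\Delta(g)-\Delta(g)|\le\frac{\hat c\,\hat\sigma(g)}{\sqrt n}\ \text{ for all }g\in\mathcal G_n^{\rm inf}\Bigm|\mathcal F\Bigr\}\to_P1-\alpha.
$$
*If $\Delta$ vanishes on $\mathcal G_n^{\rm inf}$, then $\Pr(\sqrt n\,\|\hat\Delta/\hat\sigma\|>\hat c\mid\mathcal F)\to_P\alpha$.*

By Proposition 3.2(c), errors of order $o_P(L^{-1/2})$ are harmless. Part (b) puts the error of the Gaussian approximation at this order, and part (a) does so for the bootstrap. Inequality (1) handles the nuisance fits and the estimated variances. Appendices A.2 and A.3 give the details.

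## 6 Discussion and Limitations

The finite-grid theorem asserts convergence without a rate, and the proof takes advantage of this. For the oracle sum it gives a Kolmogorov error of order $(L^5/n)^{1/8}$, well short of the optimal $(L^3/n)^{1/2}$ in [6, 8]. It also relies on bounded summands, which ball indicators and clipped propensities provide automatically. The extension to all radii at fixed anchors in [1, Theorem 5.3] is a separate result under different hypotheses, and we do not reprove it.

## Appendix A: Proofs

### A.1 Proof of Proposition 3.2 (Comparison of Maxima)

We use Gaussian integration by parts: if $G\sim N(0,\Sigma)$ and $h$ is smooth with bounded gradient and Hessian, then $\mathbb E\,G\cdot\nabla h(G)=\mathbb E\operatorname{tr}\{\Sigma\nabla^2h(G)\}$.

**The convex function.** Fix $t\in\mathbb R$ and $\beta>0$. Let $\mathcal V$ consist of the $2p$ signed coordinate vectors, and set
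$$
f(x)=\frac1\beta\log\Bigl(e^{\beta t}+\sum_{v\in\mathcal V}e^{\beta v\cdot x}\Bigr),\qquad\text{so that}\qquad 0\le f(x)-(\|x\|\vee t)\le\frac\ell\beta.\tag{3}
$$
The weights $w_0(x)=e^{\beta\{t-f(x)\}}$ and $w_v(x)=e^{\beta\{v\cdot x-f(x)\}}$, $v\in\mathcal V$, form a probability distribution on $\mathcal V\cup\{0\}$. The gradient of $f$ is its mean, and the Hessian $H$ is $\beta$ times its covariance:
$$
\nabla f=\sum_vw_vv,\qquad H=\beta\Bigl(\sum_vw_vvv^{\mathsf T}-\nabla f\,\nabla f^{\mathsf T}\Bigr).
$$
Consequently
$$
\sum_k|\partial_kf|\le1-w_0\le1,\qquad\sum_{k,l}|H_{kl}|\le2\beta.\tag{4}
$$
By the first bound $f$ is $1$-Lipschitz for $\|\cdot\|$, so each weight at $y$ is at most $e^{2\beta\|x-y\|}$ times its value at $x$. Since $u^{\mathsf T}Hu=\beta\min_{b\in\mathbb R}\sum_{v\in\mathcal V\cup\{0\}}w_v(v\cdot u-b)^2$, it follows that
$$
0\le u^{\mathsf T}H(y)u\le e^{2\beta\|x-y\|}\,u^{\mathsf T}H(x)u\qquad\text{for all }u,x,y.\tag{5}
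$$

**The interpolation.** Take $S$ independent of $G$, which does not affect $D(S,G)$. For $\theta\in[0,\pi/2]$ write
$$
s=\sin\theta,\qquad c=\cos\theta,\qquad W=sS+cG,\qquad M=\mathbb E\operatorname{tr}\{\Sigma H(W)\}\ge0.
$$
Integration by parts in $G$, followed by (4), gives the key estimate
$$
cM=\mathbb E\,G\cdot\nabla f(W)\le\mathbb E\|G\|.\tag{6}
$$
Since $dW/d\theta=cS-sG$, the equality in (6) gives
$$
\frac d{d\theta}\mathbb Ef(W)=c\,\{\mathbb E\,S\cdot\nabla f(W)-sM\}.
$$
Integrating and using (3), we obtain
$$
\bigl|\mathbb E(\|S\|\vee t)-\mathbb E(\|G\|\vee t)\bigr|\le\frac\ell\beta+\int_0^{\pi/2}c\,\bigl|\mathbb E\,S\cdot\nabla f(W)-sM\bigr|\,d\theta.\tag{7}
$$

**Part (a).** Integration by parts in $S$ gives $\mathbb E\,S\cdot\nabla f(W)=s\,\mathbb E\operatorname{tr}\{\Sigma'H(W)\}$. By (4), the integrand in (7) is at most $2sc\,\beta\|\Sigma'-\Sigma\|_{\max}$. Thus $D(S,G)\le\ell/\beta+\beta\|\Sigma'-\Sigma\|_{\max}$, and we take the infimum over $\beta$. The bound on $\mathbb E\|G\|$ is the case $\Sigma'=0$, $t=0$.

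**Part (b).** Let $W^\circ=W-sU_1/\sqrt m$, and let $U_0$ be a copy of $U_1$ independent of everything else. The pairs $(W^\circ,U_1)$ and $(W^\circ,U_0)$ have the same law, and $\mathbb E\,U_0\cdot\nabla f(W^\circ)=0$. By symmetry among the summands,
$$
\begin{aligned}
\mathbb E\,S\cdot\nabla f(W)
&=\sqrt m\,\mathbb E\,U_0\cdot\bigl\{\nabla f(W^\circ+sU_0/\sqrt m)-\nabla f(W^\circ)\bigr\}\\
&=s\int_0^1\mathbb E\,U_0^{\mathsf T}H(W^\circ+\lambda sU_0/\sqrt m)\,U_0\,d\lambda.
\end{aligned}
$$
The argument of $H$ is within $2B/\sqrt m$ of $W$, and $\mathbb E\,U_0^{\mathsf T}H(W)U_0=M$ by independence. By (5), the last line therefore lies between $e^{-\gamma}sM$ and $e^\gamma sM$, where $\gamma=4\beta B/\sqrt m$. By (6), the integrand in (7) is at most
$$
(e^\gamma-1)\,s\,cM\le(e^\gamma-1)\,s\,\mathbb E\|G\|.
$$
Part (a) gives $\mathbb E\|G\|\le2B\sqrt\ell$, so
$$
D(S,G)\le\frac{4B\ell}{\gamma\sqrt m}+2B\sqrt\ell\,(e^\gamma-1).
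$$
Choose $\beta$ so that $\gamma=(\ell/m)^{1/4}\le1$. Then $e^\gamma-1\le2\gamma$, and each term is at most $4B(\ell^3/m)^{1/4}$.

**Part (c).** Now $v^{\mathsf T}\Sigma v=1$ for $v\in\mathcal V$, and $\nabla f^{\mathsf T}\Sigma\nabla f\le(1-w_0)^2$ by (4). Hence
$$
\operatorname{tr}(\Sigma H)\ge\beta\{(1-w_0)-(1-w_0)^2\}=\beta w_0(1-w_0)=\partial_tw_0\ge0.
$$
By (6) at $\theta=0$, the map $t\mapsto\mathbb Ew_0(G)$ is Lipschitz with constant $\mathbb E\|G\|\le2\sqrt\ell$. As $\beta\to\infty$, $w_0(G)\to\mathbf 1\{\|G\|\le t\}$ unless $\|G\|=t$. That event is null because each coordinate of $G$ is standard normal. By bounded convergence, $F$ has the same Lipschitz bound.

Finally, for $h>0$,
$$
\mathbb E\{\|S\|\vee(t+h)\}-\mathbb E(\|S\|\vee t)=\int_t^{t+h}\Pr(\|S\|\le u)\,du,
$$
and likewise for $G$. Therefore
$$
\Pr(\|S\|\le t)\le\frac1h\int_t^{t+h}F(u)\,du+\frac{2D(S,G)}h\le F(t)+h\sqrt\ell+\frac{2D(S,G)}h.
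$$
The interval $[t-h,t]$ gives the matching lower bound. Taking the infimum over $h$ proves the claim, since $2\sqrt2\le3$. ∎

### A.2 Proof of Theorem 5.1 (Linearization and Gaussian Approximation)

Work on $\mathcal A_n\cap\{3L\le c_Jn\}$, an $\mathcal F$-measurable event whose probability tends to one. There $p=|\mathcal G_n^{\rm inf}|$ satisfies $\ell\le3L\le n_j$. Constants $C$ depend only on the constants in the assumptions, and $\rho=r_m+r_\pi$. By Markov's inequality, events whose probability tends to zero have conditional probability $o_P(1)$ given $\mathcal F$.

**Fold averages.** Let $P_j$ be the empirical measure of fold $j$. Condition on $\mathcal F$, the partition, and the training data and randomness used to fit $\hat\eta^{(-j)}$. The observations in fold $j$ remain i.i.d. with law $P$. Let $h=(h_g)$ be a vector of functions that is fixed under this conditioning and bounded by $C$. Apply (1) to $h(O_i)-Ph$, $i\in\mathcal I_j$, and then the conditional Markov inequality. This gives
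$$
\sqrt n\,\|(P_j-P)h\|=O_P\Bigl\{\sqrt L\,\max_g\|h_g\|_{P,2}+(L^3/n)^{1/4}\Bigr\}.\tag{8}
$$

**Linearization.** Put $q_j=\phi(\cdot\,;\cdot,\hat\eta^{(-j)})-\phi(\cdot\,;\cdot,\eta_0)$. The score is bounded and Lipschitz in the nuisance values on $[\epsilon',1-\epsilon']\times[0,1]^2$. Each coordinate of $q_j$ is therefore bounded by $C$ and has $L^2(P)$ norm at most $C\rho$. By (2) and the Cauchy–Schwarz inequality, $\|Pq_j\|\le Cr_mr_\pi$.

The remainder in the theorem equals $R=\sqrt n\sum_j(n_j/n)P_jq_j$. Applying (8) to each of the $J$ folds, and then (A3) and (A4), gives
$$
\sqrt L\,\|R\|=O_P\bigl\{\sqrt{nL}\,r_mr_\pi+\rho L+(L^5/n)^{1/4}\bigr\}=o_P(1).
$$

**Gaussian approximation.** Let $S=n^{-1/2}\sum_i\psi(O_i)/\sigma$. Given $\mathcal F$, the vectors $\psi(O_i)/\sigma$ are i.i.d., centered, and bounded by $C$, with covariance $\Gamma$. Proposition 3.2(b) and (c) give
$$
\sup_t|\Pr(\|S\|\le t\mid\mathcal F)-F(t)|\le C(L^5/n)^{1/8}.
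$$
For any statistic $T$ and fixed $\varepsilon>0$, compare $\{T\le t\}$ with $\{\|S\|\le t\pm\varepsilon/\sqrt L\}$. The Lipschitz bound on $F$ yields
$$
\sup_t|\Pr(T\le t\mid\mathcal F)-F(t)|\le C(L^5/n)^{1/8}+C\varepsilon+\Pr\bigl(\sqrt L\,\bigl|T-\|S\|\bigr|>\varepsilon\bigm|\mathcal F\bigr).
$$
Since $\varepsilon$ is arbitrary,
$$
T=\|S\|+o_P(L^{-1/2})\quad\Longrightarrow\quad\sup_t|\Pr(T\le t\mid\mathcal F)-F(t)|\to_P0.\tag{9}
$$
This applies to $T^\circ$, because $\bigl|T^\circ-\|S\|\bigr|\le\|R\|/c_\sigma$. ∎

### A.3 Proof of Corollary 5.2 (Studentization and Multiplier Bootstrap)

**Studentization.** By (1), $\|S\|=O_P(\sqrt L)$. Hence $T^\circ=O_P(\sqrt L)$ and $\|\hat\Delta-\Delta\|^2=O_P(L/n)$. Since $\hat\phi_i-\Delta=(\psi+q_j)(O_i)$ on fold $j$,
$$
\hat\sigma^2-\sigma^2=\sum_j\frac{n_j}n\Bigl\{(P_j-P)(\psi+q_j)^2+P(2\psi q_j+q_j^2)\Bigr\}-(\hat\Delta-\Delta)^2.
$$
The first term in braces has norm $O_P(\sqrt{L/n})$ by (8), and the second has norm at most $C\rho$. Thus $\|\hat\sigma^2-\sigma^2\|=o_P(1/L)$.

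Because $\sigma\ge c_\sigma$, every $\hat\sigma(g)$ is positive with probability tending to one, and $\|\sigma/\hat\sigma-1\|=o_P(1/L)$. The statistic $Q=\sqrt n\,\|(\hat\Delta-\Delta)/\hat\sigma\|$ therefore satisfies
$$
|Q-T^\circ|\le T^\circ\,\|\sigma/\hat\sigma-1\|=o_P(L^{-1/2}),
$$
so (9) applies to $Q$.

**Bootstrap.** Given everything except the multipliers, $G^\star\sim N(0,\hat\Gamma)$. Let $\hat F$ be the corresponding distribution function of $\|G^\star\|$. Proposition 3.2(a) and (c), with (A5), give
$$
\sup_t|\hat F(t)-F(t)|\le5\bigl(\ell^2\|\hat\Gamma-\Gamma\|_{\max}\bigr)^{1/4}\to_P0.
$$

**Coverage.** Fix $0<\varepsilon<\min(\alpha,1-\alpha)$. Since $F$ is continuous, its $\mathcal F$-measurable quantiles $c_\pm=F^{-1}(1-\alpha\pm\varepsilon)$ satisfy $F(c_\pm)=1-\alpha\pm\varepsilon$. With probability tending to one, $\hat F(c_-)<1-\alpha<\hat F(c_+)$, and then $c_-\le\hat c\le c_+$. Applying (9) to $Q$ at these two points gives
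$$
1-\alpha-\varepsilon-o_P(1)\le\Pr(Q\le\hat c\mid\mathcal F)\le1-\alpha+\varepsilon+o_P(1).
$$
As $\varepsilon$ is arbitrary, this probability tends to $1-\alpha$ in probability. The event $\{Q\le\hat c\}$ is the simultaneous coverage event. When $\Delta=0$ on the grid, its complement is the rejection event. ∎
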